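# REDUNDANT DISCOUNT SEQUENCES IN STOCHASTIC DOMINANCE FOR INDEPENDENT REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discounted stochastic dominance compares two random reward sequences under a family of discount sequences. We determine when dominance under the family forces dominance under a further sequence. A set of summable discount sequences is the exact set on which some i.i.d. integrable reward sequence dominates another if and only if it is a closed cone stable under merging of sequences. This holds in both the first and the second order. In particular, for i.i.d. rewards on an infinite horizon, dominance at a constant discount rate $\alpha$ forces dominance at the rate $\alpha'$ if and only if $\alpha/\alpha'$ is an integer. For independent rewards whose laws may vary with time, on a finite horizon, every closed cone occurs.

**Key words:** stochastic orders, discounting, dominance constraints, weighted sums

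**2020 Mathematics Subject Classification:** Primary, 60E15; Secondary, 90C15, 60G50, 91B06

**1. Introduction.** Dentcheva and Ruszczyński [2,3] express risk aversion in dynamic optimization by the constraint

$$\langle\rho,X\rangle\succeq_{(2)}\langle\rho,Y\rangle\quad\text{for all }\rho\in\mathcal D.\tag{1}$$

Here $X$ is a sequence of rewards, $Y$ is a benchmark, $\langle\rho,X\rangle=\sum_t\rho_tX_t$, and $\mathcal D$ is a family of nonincreasing discount sequences chosen by the modeller. We ask which further discount sequences can be added to $\mathcal D$ without changing the constraint.

For deterministic rewards, (1) is linear in $\rho$, so it extends to the closed convex cone spanned by $\mathcal D$. On a finite horizon the sequences $(1,\dots,1,0,\dots,0)$ then account for all others, which is the basis of time dominance [4]. For random rewards with finitely many scenarios, a polyhedral family can be reduced to a finite one, but the reduction depends on the benchmark [6]. We seek the implications that hold whatever the laws of the rewards.

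Our main result concerns i.i.d. rewards. In this case dominance under two discount sequences gives dominance under the sequence obtained by pooling their terms. We prove that this operation, scaling and passage to the limit generate all implications. Moreover, every set stable under these three operations is the exact set of dominance for one pair of laws.

The closest earlier work treats equal weights. Aubrun and Nechita [1] observed that the set of $n$ for which $X_1+\dots+X_n$ dominates $Y_1+\dots+Y_n$ in the first order is closed under addition. They gave examples with gaps, and showed that the set contains all large $n$ under strict inequalities between moment generating functions, means and endpoints. Related large-sample theorems were proved for experiments in [8] and for random vectors in [5]. Whitmeyer [10] uses [5] to compare reward streams in the presence of background risk. Lando and Oliveira ([7], Proposition 8) give closure rules for a different problem, the comparison of two weight vectors under one law. These works do not determine which sets of weights can occur.

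From [1], Proposition 3.6, we borrow the idea of superposing examples at growing locations with rapidly decreasing probabilities. We also use two standard devices: probabilities that are powers of a small parameter, and rationally independent numbers that exclude unwanted additive relations.

Let $\mathcal R$ be the set of summable sequences $\rho_1\ge\rho_2\ge\dots\ge0$, with the $\ell^1$ norm $\|\cdot\|$. Those that vanish after time $T$ form the set $\mathcal R_T$. A *cone* contains $0$ and all nonnegative multiples of its elements; it need not be convex. The normalization $\rho_1\le1$ of [2] is immaterial. The deterministic initial reward of [2] is taken equal in both sequences and omitted.

We write $V\succeq_{(1)}V'$ if $P[V\le\eta]\le P[V'\le\eta]$ for all $\eta$, and $V\succeq_{(2)}V'$ if $\mathbb E(\eta-V)_+\le\mathbb E(\eta-V')_+$ for all $\eta$. The first relation implies the second. Both are preserved by independent sums and by limits in $\mathcal L_1$ (see [9]).

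**2. Dominance sets and merging of discount sequences.** We call $(X,Y)$ an *i.i.d. pair* if each of $X=(X_1,X_2,\dots)$ and $Y=(Y_1,Y_2,\dots)$ is an i.i.d. sequence of integrable random variables. Its *dominance sets* are

$$\mathcal C_i(X,Y)=\{\rho\in\mathcal R:\langle\rho,X\rangle\succeq_{(i)}\langle\rho,Y\rangle\},\qquad i=1,2.$$

Thus (1) says that $\mathcal D\subseteq\mathcal C_2(X,Y)$.

For a summable family $w$ of nonnegative numbers, let $w^\downarrow\in\mathcal R$ list its positive terms in nonincreasing order, followed by zeros if there are finitely many. The *merge* $\rho\oplus\sigma$ is the rearrangement of all terms of $\rho$ and $\sigma$, counted with multiplicity. Countable merges with finite total norm are defined in the same way.

Put $\nu_w(u)=\#\{t:w_t>u\}$. Then $\|w^\downarrow-z^\downarrow\|=\int_0^\infty|\nu_w-\nu_z|\,du$ and $\nu_{\rho\oplus\sigma}=\nu_\rho+\nu_\sigma$. Hence

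$$\|w^\downarrow-z^\downarrow\|\le\|w-z\|,\qquad \|\rho\oplus\sigma-\rho'\oplus\sigma'\|\le\|\rho-\rho'\|+\|\sigma-\sigma'\|.\tag{2}$$

**Definition 1.** A *merging cone* is a closed cone $\mathcal C\subseteq\mathcal R$ such that $\rho\oplus\sigma\in\mathcal C$ whenever $\rho,\sigma\in\mathcal C$.

**Proposition 1.** *Both dominance sets of an i.i.d. pair are merging cones.*

**Proof.** They are cones because the orders are invariant under scaling. They are closed because $\mathbb E|\langle\rho-\rho',X\rangle|\le\|\rho-\rho'\|\,\mathbb E|X_1|$, and similarly for $Y$. Finally, $\langle\rho\oplus\sigma,X\rangle$ has the law of the sum of independent copies of $\langle\rho,X\rangle$ and $\langle\sigma,X\rangle$, and the same is true for $Y$. □

**Proposition 2.** *Let $\mathcal K\subseteq\mathcal R$ be a closed cone. The smallest merging cone $\mathcal H(\mathcal K)$ containing it consists of all finite or countable merges of elements of $\mathcal K$.*

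**Proof.** By (2), $\mathcal H(\mathcal K)$ is the closure of the set of finite merges, and it contains the countable ones.

Conversely, let $\sigma\ne0$ be a limit of finite merges $\sigma^n$. Write $\sigma^n=\rho^n\oplus\tau^n$, where $\rho^n\in\mathcal K$, $\rho^n_1=\sigma^n_1$, and $\tau^n$ is a finite merge. Both $\rho^n$ and $\tau^n$ are termwise bounded by $\sigma^n$. They are therefore bounded and have uniformly small tails, so they converge in $\ell^1$ along a subsequence.

We obtain $\sigma=\rho\oplus\tau$ with $\rho\in\mathcal K$, $\tau\in\mathcal H(\mathcal K)$ and $\rho_1=\sigma_1$. In particular, $\tau_t\le\sigma_{t+1}$. Repeat the argument with $\tau$. After $k$ steps the remainder has norm at most $\sum_{t>k}\sigma_t$, which tends to zero. □

**3. Excluding one discount sequence.** Fix a merging cone $\mathcal C$ and put $d(w)=\operatorname{dist}(w^\downarrow,\mathcal C)$. By (2), for $s\ge0$,

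$$d(w)\le\|w\|,\quad d(sw)=s\,d(w),\quad|d(w)-d(z)|\le\|w-z\|,\quad d(w\oplus z)\le d(w)+d(z).$$

For $H\ge0$, $0<\theta\le1$ and $w\in\mathcal R$ define

$$\psi_{H,\theta}(w)=\min\{d(w),\ Hw_1-\|w\|\}-\theta\|w\|.$$

This function is nonpositive on $\mathcal C$ and satisfies $|\psi_{H,\theta}(w)|\le2\|w\|$. It does not decrease when $H$ is increased or $\theta$ is decreased.

We shall work with losses rather than rewards. For a nonnegative random variable $A$ write $A_w=\sum_tw_tA_t$, where the $A_t$ are independent copies of $A$. Write $V\preceq V'$ for $V'\succeq_{(1)}V$. The second term in the minimum above allows us to pass from a finite to an infinite horizon.

**Lemma 1.** *Let $A,B$ be bounded and let $L>2H/\theta$ be an integer. If $A_w\preceq B_w+\psi_{H,\theta}(w)$ for all $w\in\mathcal R_L$, then $A_w\preceq B_w+\psi_{H,\theta/2}(w)$ for all $w\in\mathcal R$.*

**Proof.** Cut $w$ into consecutive blocks $w^0,w^1,\dots$ of length $L$. For the first block,

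$$\min\{d(w^0),Hw_1-\|w^0\|\}\le\min\{d(w),Hw_1-\|w\|\}+\sum_{i\ge1}\|w^i\|.$$

For $i\ge1$, monotonicity of $w$ gives $Hw^i_1-\|w^i\|\le H\|w^{i-1}\|/L-\|w^i\|$. Therefore

$$\sum_{i\ge0}\psi_{H,\theta}(w^i)\le\psi_{H,\theta}(w)+H\|w\|/L\le\psi_{H,\theta/2}(w).$$

It remains to add the relations for the independent blocks. □

The next construction is deterministic. A *table* is a finite set of entries $e$, each with a *value* $y(e)\ge0$ and a *cost* $c(e)$. One entry, the *base*, has cost zero and the smallest value. All other entries have positive cost. Later an entry of cost $c$ will become an outcome with probability of order $\varepsilon^c$.

A *pattern* is a sequence $\mathbf e=(e_1,e_2,\dots)$ of entries, all but finitely many of which are the base. It has *length* $n$ if $e_t$ is the base for all $t>n$. We put $c(\mathbf e)=\sum_tc(e_t)$ and $w\cdot\mathbf e=\sum_tw_ty(e_t)$.

**Lemma 2.** *Let $\sigma\in\mathcal R\setminus\mathcal C$. There exist tables $\mathsf A,\mathsf B$ with base values $0$ and $2$, an $\mathsf A$-pattern $\mathbf a^*$ of some length $N$, numbers $H,x\ge0$, $\gamma>0$, $\theta\in(0,1]$, and a bounded open neighbourhood $U$ of $\sigma$ in $\mathcal R$ with the following properties.*

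(a) *For every $w\in\mathcal R$ and every $\mathsf A$-pattern $\mathbf a$ there is a $\mathsf B$-pattern $\mathbf b$, of the same cost and with its non-base entries in the same positions, such that $w\cdot\mathbf a\le w\cdot\mathbf b+\psi_{H,\theta}(w)$.*

(b) *For $\rho\in U$ we have $\rho\cdot\mathbf a^*\ge x+4\gamma$, whereas $\rho\cdot\mathbf b\le x$ for every $\mathsf B$-pattern with $c(\mathbf b)\le c(\mathbf a^*)$.*

(c) *For $\rho\in U$ we have $\sum_{t>N}\rho_t\le\gamma/3$.*

**Proof.** Let $\delta=d(\sigma)$, so that $0<\delta\le\|\sigma\|$. Choose $N$ with $\sigma_N>\sigma_{N+1}$ and $\tau:=\sum_{t>N}\sigma_t\le\delta/100$. Put

$$R=\{\sigma_1,\dots,\sigma_N\},\qquad v_0=\sigma_{N+1},\qquad H=3N,\qquad\theta=\frac{\delta}{100\|\sigma\|}.$$

*Step 1: displacements.* A *word* is a vector $r\in R^l$ with $1\le l\le2N+1$. We attach to each word a finite set $\Xi(r)\subset\mathbb R^l$ of vectors with zero coordinate sum.

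For $l=1$ let $\Xi(r)=\{0\}$. For $l\ge2$ and each ordered pair $i\ne j$, include one zero-sum vector within $\ell^1$ distance $\|r\|$ of $2\|r\|(\mathbf u_i-\mathbf u_j)$, where the $\mathbf u_i$ are the unit vectors. Choose these vectors so that their first $l-1$ coordinates, taken together over all vectors and all words, are linearly independent over $\mathbb Q$. Taking $i$ and $j$ to be positions of a largest and a smallest coordinate of $z$, we get

$$\max_{\xi\in\Xi(r)}\sum_i\xi_iz_i\ge\|r\|\,(\max_iz_i-\min_iz_i),\qquad z\in\mathbb R^l.\tag{3}$$

A *label* is a triple $(r,\xi,i)$ with $\xi\in\Xi(r)$ and $1\le i\le l$. Its *type* is $r_i$ and its *displacement* is $\xi_i$. The $l$ labels with a common $(r,\xi)$ form a *full set*.

By rational independence, a finite list of labels, with repetitions allowed, has total displacement zero only if it splits into full sets. There are finitely many lists of $N$ labels. Multiplying all vectors $\xi$ by one large factor preserves (3), so we may assume that every nonzero total displacement of $N$ labels has absolute value at least $3\|\sigma\|$.

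*Step 2: the tables.* For a word $r$ of length $l$ set

$$h(r)=d(r)/\|r\|-\theta\quad\text{if }l\le N,\qquad h(r)=-2\quad\text{if }l>N.$$

Thus $|h(r)|\le2$. For a large constant $K$ and $v\in R\cup\{v_0\}$ put

$$\bar y(v)=2K(v-v_0),\qquad\bar c(v)=K(v^2-v_0^2).$$

The non-base entries of $\mathsf A$ are the numbers $v\in R$, with value $\bar y(v)$ and cost $\bar c(v)$. The non-base entries of $\mathsf B$ are the labels, with

$$y(r,\xi,i)=\bar y(r_i)+\xi_i/r_i-h(r),\qquad c(r,\xi,i)=\bar c(r_i)+\xi_i.$$

For large $K$ these values exceed $2$ and these costs are positive.

*Step 3: proof of* (a). Let $I$ be the set of non-base positions of $\mathbf a$. Consider $J=\{t_1<\dots<t_l\}\subseteq I$ with $1\le l\le2N+1$, and let $w_J$ be the restriction of $w$ to $J$. The entries of $\mathbf a$ on $J$ form a word $r$. Choose $\xi\in\Xi(r)$ attaining the maximum in (3) for $z_i=w_{t_i}/r_i$, and place the label $(r,\xi,i)$ at position $t_i$. The total cost on $J$ is unchanged.

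The number $s=\|w_J\|/\|r\|$ is a weighted average of the $z_i$. Hence the right side of (3) is at least $\|w_J-sr\|$, and

$$\sum_{t\in J}w_t\big(y(b_t)-y(a_t)\big)\ge\|w_J-sr\|-h(r)\|w_J\|.\tag{4}$$

Outside $I$ we use the base of $\mathsf B$, and position $t$ contributes $2w_t$ to the difference $\Delta=w\cdot\mathbf b-w\cdot\mathbf a$.

If $I$ is empty or $|I|>N$, split $I$ into sets with between $N+1$ and $2N+1$ elements and apply (4) to each. This gives $\Delta\ge2\|w\|\ge-\psi_{H,\theta}(w)$.

If $1\le|I|\le N$, take $J=I$. Since $s\,d(r)=d(sr)\le d(w_I)+\|w_I-sr\|$, inequality (4) yields

$$\Delta\ge-d(w_I)+\theta\|w_I\|+2(\|w\|-\|w_I\|).$$

The bound $d(w_I)\le d(w)+\|w\|-\|w_I\|$ gives $\Delta\ge-d(w)+\theta\|w\|$. The bound $d(w_I)\le\|w_I\|\le Nw_1$ gives $\Delta\ge2\|w\|-3Nw_1\ge(1+\theta)\|w\|-Hw_1$. Together they prove (a).

*Step 4: proof of* (b) *and* (c). Let $\mathbf a^*$ consist of the entries $\sigma_1,\dots,\sigma_N$, followed by bases. Put $x^*=\sigma\cdot\mathbf a^*$ and $c^*=c(\mathbf a^*)$. We claim that, for large $K$, every $\mathsf B$-pattern with $c(\mathbf b)\le c^*$ satisfies

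$$\sigma\cdot\mathbf b\le x^*-0.96\,\delta.\tag{5}$$

Assign the type $v_0$ to the base, and call position $t$ *correct* if $b_t$ has type $\max(\sigma_t,v_0)$. Put

$$f(u,v)=u\,\bar y(v)-\bar c(v)=K\big[(u-v_0)^2-(u-v)^2\big].$$

For an entry $b$ of type $v$ and $0\le u\le\sigma_1$ we have $u\,y(b)-c(b)\le f(u,v)+C_0$, with a constant $C_0\ge0$ independent of $K$.

Let $\Gamma$ be $K$ times the least squared distance between distinct points of $R\cup\{v_0\}$. At an incorrect position $t$, occupied by an entry of type $v$, we have

$$f(\sigma_t,v)\le f(\sigma_t,\sigma_t)-\Gamma\quad\text{if }t\le N,\qquad f(\sigma_t,v)\le-\Gamma\quad\text{if }t>N.$$

A correct position $t>N$ contributes $2\sigma_t$ to $\sigma\cdot\mathbf b-c(\mathbf b)$, and $\sum_{t\le N}f(\sigma_t,\sigma_t)=x^*-c^*$. So, if there are $k\ge1$ incorrect positions,

$$\sigma\cdot\mathbf b-c(\mathbf b)\le x^*-c^*+NC_0+2\tau+k(C_0-\Gamma).$$

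Fix $K$ so large that also $\Gamma\ge(N+1)C_0+2\tau+\delta$. Then (5) follows in this case.

Suppose now that all positions are correct. Let $Z$ be the total displacement of $b_1,\dots,b_N$, and let $h_t$ be the value of $h$ at the word of $b_t$. Then

$$c(\mathbf b)=c^*+Z,\qquad\sigma\cdot\mathbf b=x^*+Z-\sum_{t\le N}\sigma_th_t+2\tau.$$

In particular $Z\le0$. If $Z<0$, then $Z\le-3\|\sigma\|$, and $\sigma\cdot\mathbf b\le x^*-\|\sigma\|\le x^*-\delta$.

If $Z=0$, the labels split into full sets. Their words $r^1,\dots,r^k$ have length at most $N$ and merge to $(\sigma_1,\dots,\sigma_N)$. Subadditivity of $d$, which is where stability of $\mathcal C$ under merging enters, gives

$$\sum_{t\le N}\sigma_th_t=\sum_i\big(d(r^i)-\theta\|r^i\|\big)\ge\delta-\tau-\theta\|\sigma\|.$$

Hence $\sigma\cdot\mathbf b\le x^*-\delta+3\tau+\theta\|\sigma\|$, and (5) is proved.

Finally, let $W$ be the largest value in the two tables. Let $U$ be the open ball of radius $\delta/(100W)$ about $\sigma$, and put $x=x^*-0.95\,\delta$ and $\gamma=\delta/5$. Replacing $\sigma$ by $\rho\in U$ changes the value of any pattern by at most $\delta/100$. This proves (b), and (c) follows from $\tau\le\delta/100$. Applying (b) to the pattern of bases shows that $x\ge0$. □

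We now add these tables, as rare outcomes, to a given pair of losses. Let $A,B$ take values in $[0,m]$. Choose an integer $L\ge1$ and $q\in(0,1)$, and put

$$p=\Big(\frac{q}{2|\mathsf A|}\Big)^L.$$

To *draw* from a table means to select each non-base entry $e$ with probability $\varepsilon^{c(e)}$, and the base otherwise. We take $\varepsilon$ so small that the base has probability at least $1/2$ in both tables.

Define $A'$ to be *old*, that is, equal to $A$, with probability $1-p$. With probability $p$ it is *new*, equal to $m+y(e)$ with $e$ drawn from $\mathsf A$. Define $B'$ in the same way from $B$, $q$ and $\mathsf B$. All choices are independent of each other and of $A,B$. Then $A\le A'\le M$ and $B\le B'\le M$, where $M=m+W$ and $W$ is the largest value in the tables.

The *record* of $n$ independent copies of $A'$ is the pattern $\mathbf a$ of length $n$ that shows the drawn entry at new positions and the base at old ones. We shall use three facts.

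- For $t\le n$ we have $A'_t\le m+y(a_t)$, with equality at new positions.
- A given record $\mathbf a$ has probability at most $\varepsilon^{c(\mathbf a)}$, and at most $p\,\varepsilon^{c(\mathbf a)}$ if it contains a non-base entry.
- The probability that all $n$ positions are new and the record is $\mathbf a$ is at least $(p/2)^n\varepsilon^{c(\mathbf a)}$.

The same facts hold for $B'$, with $q$ in place of $p$.

**Lemma 3.** (i) *Let $w\in\mathcal R_L$ and $s\in\mathbb R$. Suppose that $A_w\preceq B_w+s$ and that* (a) *holds for $w$ with $s$ in place of $\psi_{H,\theta}(w)$. Then $A'_w\preceq B'_w+s$.*

(ii) *Given $n\ge N$, one can choose $\varepsilon$, an integer $n'>n$ and $\zeta>0$ such that every $\rho\in U$ with*

$$M\sum_{n<t\le n'}\rho_t\le\gamma,\qquad\mathbb E[B']\sum_{t>n'}\rho_t\le\gamma\tag{6}$$

*satisfies $\mathbb E(A'_\rho-z)_+\ge\mathbb E(B'_\rho-z)_++\zeta$ for some $z$.*

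*Both assertions remain true if all values in the tables, together with $x$ and $\gamma$, are multiplied by one positive factor.*

**Proof.** (i) We compare the distribution functions at a point $z$. First let $z<m\|w\|$. Apply the hypothesis to the pattern of bases, and recall that the base has the smallest value. It follows that $B'_w+s\ge m\|w\|$ whenever the first $L$ copies of $B'$ are all new. Since $B'\ge B$ and $Lp\le q^L$,

$$P[B'_w+s\le z]\le(1-q^L)P[B_w+s\le z]\le(1-p)^LP[A_w\le z]\le P[A'_w\le z].$$

Now let $z\ge m\|w\|$. If $A'_w>z$, the record $\mathbf a$ of the first $L$ copies satisfies $m\|w\|+w\cdot\mathbf a>z$, so it contains a non-base entry. If no pattern of length $L$ satisfies this inequality, there is nothing to prove. Otherwise let $\mathbf a$ be the cheapest one that does, and let $\mathbf b$ be the pattern supplied by the hypothesis. Then

$$P[A'_w>z]\le|\mathsf A|^Lp\,\varepsilon^{c(\mathbf a)}=(q/2)^L\varepsilon^{c(\mathbf b)}\le P[B'_w+s>z].$$

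(ii) Put $\kappa=\sup_{\rho\in U}\|\rho\|$, $c^*=c(\mathbf a^*)$ and $z=m\sum_{t\le n}\rho_t+x+3\gamma$. If the first $n$ copies of $A'$ are new and have record $\mathbf a^*$, then $A'_\rho\ge z+\gamma$ by (b). Hence

$$\mathbb E(A'_\rho-z)_+\ge\gamma(p/2)^n\varepsilon^{c^*}=:2\zeta.$$

By (b) and (6), the event $B'_\rho>z$ requires either that the record of the first $n$ copies costs more than $c^*$, or that $\sum_{t>n'}\rho_tB'_t>2\gamma$. The last sum has mean at most $\gamma$. Its variance is at most $M^2\kappa^2/n'$, because $\rho_{n'}\le\kappa/n'$. Since $(B'_\rho-z)_+\le M\kappa$, Chebyshev's inequality gives

$$\mathbb E(B'_\rho-z)_+\le M\kappa\Big(\sum_{c(\mathbf b)>c^*}\varepsilon^{c(\mathbf b)}+\frac{M^2\kappa^2}{\gamma^2n'}\Big).$$

The sum runs over finitely many patterns of length $n$, so it is $o(\varepsilon^{c^*})$ as $\varepsilon\to0$. Choose first $\varepsilon$ and then $n'$ so that the right side is at most $\zeta$.

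Neither argument used (c) or the particular base value $2$. This proves the last assertion. □

**4. Characterization of dominance sets.**

**Theorem 1.** *A set $\mathcal C\subseteq\mathcal R$ is the second order dominance set of an i.i.d. pair if and only if it is a merging cone. The same holds in the first order. More precisely, let $\mathcal C$ be a merging cone.*

(i) *There is an i.i.d. pair with $\mathbb E\exp(X_1^2)+\mathbb E\exp(Y_1^2)<\infty$ and $\mathcal C_1(X,Y)=\mathcal C_2(X,Y)=\mathcal C$.*

(ii) *For every $\sigma\in\mathcal R\setminus\mathcal C$ there is an i.i.d. pair taking finitely many values, with $\mathbb EX_1>\mathbb EY_1$, $\mathcal C\subseteq\mathcal C_1(X,Y)$ and $\sigma\notin\mathcal C_2(X,Y)$.*

(iii) *For every $T$ there is a bounded i.i.d. pair such that $\mathcal C\cap\mathcal R_T\subseteq\mathcal C_1(X,Y)$, and $\mathcal C_2(X,Y)\cap\mathcal R_n\subseteq\mathcal C$ for all $n$.*

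**Proof.** Necessity is Proposition 1. If $\mathcal C=\mathcal R$, take $X=Y=0$. Otherwise, since $\mathcal R$ is separable, countably many neighbourhoods $U^1,U^2,\dots$ from Lemma 2 cover $\mathcal R\setminus\mathcal C$; repetitions are allowed. Denote the associated constants by $N_k,W_k,\gamma_k$, and put $\kappa_k=\sup_{\rho\in U^k}\|\rho\|$.

(i) The first condition in (6) need not hold on all of $U^k$. We therefore use each pair of tables several times, with disjoint intervals $(n,n']$. Divide the stages $j=1,2,\dots$ into consecutive finite runs $J_1,J_2,\dots$, and write $k(j)=k$ for $j\in J_k$. Put $M_0=2$ and $M_j=M_{j-1}+W_{k(j)}$. Within a run $M_j$ grows linearly, so the runs can be made long enough that

$$\sum_{j\in J_k}\frac{\gamma_k}{M_j}\ge\kappa_k.\tag{7}$$

Start from the constants $A^0=0$ and $B^0=2$. We construct $A^j,B^j$ with values in $[0,M_j]$ such that, for some $H,\theta$ depending on $j$,

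$$A^j_w\preceq B^j_w+\psi_{H,\theta}(w)\quad\text{for all }w\in\mathcal R.\tag{8}$$

For $j=0$ this follows from $\psi_{H,\theta}(w)\ge-2\|w\|$.

At stage $j$ we use the tables of $U^{k(j)}$. Take $H$ large and $\theta$ small, so that both (8) for $j-1$ and property (a) hold. Fix an integer $L>2H/\theta$, put $m=M_{j-1}$, and choose $q=q_j>0$ with

$$q_j\exp(M_j^2)\le2^{-j},\qquad q_jM_j\le2^{-j}\zeta_i/\kappa_{k(i)}\quad\text{for all }1\le i<j.\tag{9}$$

Put $n_j=\max(N_{k(j)},n'_{j-1})$, where $n'_0=0$. Choose $\varepsilon$, $n'_j$ and $\zeta_j$ by Lemma 3(ii), and let $(A^j,B^j)$ be the resulting pair $(A',B')$. Lemma 3(i) and Lemma 1 give (8) for $j$.

The variables $A^j$ and $B^j$ increase to limits $A$ and $B$. From (9) and $p\le q$ we obtain that $\mathbb E\exp(A^2)$ and $\mathbb E\exp(B^2)$ are finite, and that

$$\mathbb EA\le1,\qquad2\le\mathbb EB\le3,\qquad\mathbb E(B-B^j)\le\sum_{i>j}q_iM_i<\zeta_j/\kappa_{k(j)}.$$

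Let $X$ and $Y$ consist of independent copies of $-A$ and $-B$, respectively.

For $w\in\mathcal C$, relation (8) gives $A^j_w\preceq B^j_w$. Passing to the limit, we get $w\in\mathcal C_1(X,Y)$.

Now let $\rho\notin\mathcal C$, so that $\rho\in U^k$ for some $k$. The intervals $(n_j,n'_j]$ are disjoint and $\|\rho\|\le\kappa_k$. By (7), the first condition in (6) therefore holds at some stage $j\in J_k$. The second holds by (c), since $\mathbb EB^j\le3$. For the threshold $z$ supplied by Lemma 3(ii),

$$\mathbb E(A_\rho-z)_+\ge\mathbb E(A^j_\rho-z)_+\ge\mathbb E(B^j_\rho-z)_++\zeta_j>\mathbb E(B_\rho-z)_+.\tag{10}$$

Thus the second order inequality fails at $\eta=-z$, and $\rho\notin\mathcal C_2(X,Y)$. As $\mathcal C_1\subseteq\mathcal C_2$, this proves (i).

(ii) Arrange that $\sigma\in U^1$, and stop the construction at the end of the first run. The resulting losses take finitely many values. The bounds on their means, (8) and (10) apply to them unchanged.

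(iii) Enumerate the pairs $(k,n)$ with $n\ge N_k$, and use the $j$th pair at stage $j$. Multiply the values in the tables of $U^k$, together with $x$ and $\gamma$, by $2^{-j}/W_k$. Then $M_j=M_{j-1}+2^{-j}\le3$. Take $L=T$ and $n_j=n$, and keep (9).

For $w\in\mathcal C\cap\mathcal R_T$, property (a) holds for the scaled tables with $0$ in place of $\psi_{H,\theta}(w)$. So Lemma 3(i), with $s=0$, preserves $A^j_w\preceq B^j_w$ at every stage. For $\rho\in U^k\cap\mathcal R_n$, both sums in (6) vanish at the stage assigned to $(k,n)$, and (10) follows as before. The limits $A,B$ are bounded by $3$. □

**5. Redundant discount sequences.** We return to constraint (1).

**Definition 2.** A sequence $\sigma\in\mathcal R$ is *redundant* for $\mathcal D\subseteq\mathcal R$, within a class of pairs $(X,Y)$, if every pair of the class that satisfies (1) also satisfies $\langle\sigma,X\rangle\succeq_{(2)}\langle\sigma,Y\rangle$.

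**Theorem 2.** *Let $\mathcal K$ be the smallest closed cone containing $\mathcal D$.*

(i) *Within i.i.d. pairs, $\sigma$ is redundant if and only if it is a finite or countable merge of elements of $\mathcal K$. This remains true if only rewards with finitely many values are admitted.*

(ii) *If $\mathcal D\subseteq\mathcal R_T$, there are sequences $X,Y$ of length $T$, each with independent bounded terms, such that*

$$\{\rho\in\mathcal R_T:\langle\rho,X\rangle\succeq_{(2)}\langle\rho,Y\rangle\}=\mathcal K.$$

*Thus on this horizon, within independent rewards or within all integrable rewards, only the elements of $\mathcal K$ are redundant.*

**Proof.** Assertion (i) follows from Propositions 1 and 2 and from Theorem 1(ii), applied to $\mathcal H(\mathcal K)$.

For (ii), associate with $\rho\in\mathcal R_T$ the sequence $\hat\rho=(\rho_1,\dots,\rho_1,\rho_2,\dots,\rho_T)\in\mathcal R_{2T-1}$, in which $\rho_1$ is written $T$ times. This map is linear and injective, so the image $\hat{\mathcal K}$ of $\mathcal K$ is a closed cone. A merge of two nonzero elements of $\hat{\mathcal K}$ has at least $2T$ positive terms. By Proposition 2,

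$$\mathcal H(\hat{\mathcal K})\cap\mathcal R_{2T-1}=\hat{\mathcal K}.$$

Theorem 1(iii) provides a bounded i.i.d. pair $(X',Y')$ with $\mathcal C_2(X',Y')\cap\mathcal R_{2T-1}=\hat{\mathcal K}$. Put $X_1=X'_1+\dots+X'_T$ and $X_t=X'_{T+t-1}$ for $2\le t\le T$, and define $Y$ likewise. Then $\langle\rho,X\rangle=\langle\hat\rho,X'\rangle$ and $\langle\rho,Y\rangle=\langle\hat\rho,Y'\rangle$, which proves (ii). □

A sequence $\sigma$ that is not redundant within i.i.d. pairs can change the value of an optimization problem. Take the pair from Theorem 1(ii). Maximize the mean reward per period of $vX+(1-v)Y$ over $v\in[0,1]$, subject to dominance over $Y$ under $\mathcal D$. The solution is $v=1$. After $\sigma$ is added to $\mathcal D$, the feasible set is closed, contains $0$ and excludes $1$. The optimal value is then strictly smaller.

For a constant discount rate $\alpha>0$ let $g(\alpha)=(1,e^{-\alpha},e^{-2\alpha},\dots)$.

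**Corollary 1.** *A set $E\subseteq(0,\infty)$ has the form $\{\alpha:g(\alpha)\in\mathcal C_2(X,Y)\}$ for an i.i.d. pair if and only if it is closed in $(0,\infty)$ and contains $\alpha/k$ for all $\alpha\in E$ and all integers $k\ge1$.*

**Proof.** Necessity follows from Proposition 1, the continuity of $g$, and the identity

$$g(\alpha/k)=\bigoplus_{i=0}^{k-1}e^{-i\alpha/k}g(\alpha).$$

Conversely, let $E$ have the stated properties. If $E$ is unbounded, its points divided by integers are dense. Then $E=(0,\infty)$, and we take $X=Y$.

If $E$ is bounded, let $\mathcal K$ consist of $0$ and the multiples of $g(\alpha)$, $\alpha\in E$. This cone is closed. Indeed, if $s_ng(\alpha_n)\to\rho\ne0$, then $s_n\to\rho_1>0$, and boundedness of the norms keeps $\alpha_n$ away from zero. A subsequence of $\alpha_n$ therefore converges in $E$.

Apply Theorem 1(i) to $\mathcal H(\mathcal K)$. If $g(\alpha')\in\mathcal H(\mathcal K)$, then by Proposition 2 the terms of some $s\,g(\alpha)$, with $s>0$ and $\alpha\in E$, occur among the terms of $g(\alpha')$. The ratio of the first two shows that $\alpha=k\alpha'$ for an integer $k\ge1$. Hence $\alpha'\in E$. □

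Taking $E=\{\alpha,\alpha/2,\alpha/3,\dots\}$, we see that dominance at the rate $\alpha$ forces dominance at $\alpha'$, for all i.i.d. pairs, exactly when $\alpha/\alpha'$ is an integer. Dominance at the continuously compounded rate of 6% thus carries over to 3% and 2%, but need not carry over to 4% or 5%. The same example shows that the comparison need not stabilize as the rate tends to zero.

Taking $E=\bigcup_k[\alpha_0/k,\alpha_1/k]$, we see that dominance at all rates in $[\alpha_0,\alpha_1]$ forces dominance at all smaller positive rates exactly when $\alpha_1\ge2\alpha_0$.

For equal weights we obtain the converse of the observation in [1].

**Corollary 2.** *Every set $S$ of positive integers closed under addition is, for some bounded i.i.d. pair, exactly the set of $n$ for which $X_1+\dots+X_n$ dominates $Y_1+\dots+Y_n$, both in the first and in the second order.*

**Proof.** The semigroup $S$ is finitely generated; let $T$ bound its generators. Let $\mathbf 1^n$ denote the sequence of $n$ ones followed by zeros. Let $\mathcal K$ consist of $0$ and the multiples of $\mathbf 1^n$ for the generators $n$. By Proposition 2, $\mathbf 1^n\in\mathcal H(\mathcal K)$ if and only if $n\in S$. Theorem 1(iii) gives first order dominance at the generators, hence on all of $S$, and failure of second order dominance outside $S$. □

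The rewards in Theorem 1(i) are in general unbounded. We leave open which merging cones are dominance sets, on the whole of $\mathcal R$, of bounded i.i.d. pairs.
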